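# Circuits for Minimal Hitting Sets Parameterized by Treewidth: The Optimal Base Is 9/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Kenig and Mizrahi enumerate the minimal hitting sets of a hypergraph, and the minimal dominating sets of a graph, from a precomputed representation of all solutions. At treewidth $w$, its size grows like $25^w$ and $64^w$, respectively. We determine how far these bases can be lowered when the representation is a union–product circuit, a model that covers DNNFs and pure dynamic programs. The optimal bases are $9/2$ and $17/2$. The lower bounds are unconditional, and the upper bounds come within any $\varepsilon>0$ of these bases, with a polynomial factor whose degree depends on $\varepsilon$. For pathwidth, the optimal bases are $3$ and $6$. The lower bounds concern circuits rather than arbitrary enumeration algorithms, and the matching circuits may derive a solution more than once.

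## 1 Introduction

A *transversal*, or *hitting set*, of a hypergraph is a set of vertices that meets every hyperedge. A *dominating set* of a graph is a set of vertices that meets every closed neighborhood. Either is *minimal* if no vertex can be removed from it. Minimal transversals describe the keys of a relation and the repairs of a database. There can be exponentially many, so it is useful to store them in a compact form from which they can be listed or optimized over.

Treewidth makes such a form possible. Throughout, the treewidth of a hypergraph is that of its incidence graph, and $n$ is the number of vertices of the graph or incidence graph. Kenig and Mizrahi [11] list the solutions of both problems with delay $O(nw)$ at treewidth $w$. Their preprocessing takes time $O(nw5^{2w})$ for transversals and $O(nw8^{2w})$ for dominating sets. The numbers $5$ and $8$ count the labels of a vertex. The exponent doubles because join nodes are first converted to *disjoint-branch* form. They observe that their data structure can be turned into a deterministic DNNF, and they ask whether the base $8$ can be lowered.

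In this paper, we determine the optimal base for a class of representations that includes all DNNFs. A *circuit* builds a family of sets from singletons by unions and disjoint products (Definition 4). Such circuits are the standard model in factorized databases and in enumeration by knowledge compilation [1, 17]. A circuit need not use labels or follow any tree decomposition.

**Overview of approach, and new techniques.** Consider a hyperedge whose vertices lie in all three branches at a join node. If only one branch hits it, the hyperedge may be needed to justify a chosen vertex, and the circuit must know which branch this is. That gives three cases. If two branches hit it, naming either one suffices. Each name serves two of the three pairs, so these cases have fractional cost $3/2$. The total is $9/2$. For dominating sets, a vertex may also be in the solution, which adds four cases.

For the lower bound, we attach three long arms to $w-O(1)$ shared hyperedges. Every derivation of a solution has a product gate that separates the three arms, and counting these gates gives the bound.

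The upper bound does not follow from the same count. The saving comes from letting one branch answer for a hyperedge, and two adjacent joins cannot each leave that task to the other. We therefore allow each hyperedge a free choice at only one join, its *anchor*. We show that anchors can be distributed so that every join costs at most $9/2$ per hyperedge on average, and that each join needs only $O_\varepsilon(\log n)$ bits about the distribution. The main results are the following.

**Theorem 1.** *Let $c=9/2$ for minimal transversals and $c=17/2$ for minimal dominating sets.*

1. *For every sufficiently large $w$, there is an instance of treewidth at most $w$, with $n=O(w^2)$, for which every circuit computing the family of solutions has size $\Omega(c^w)$.*
2. *For every $\varepsilon>0$, every instance of treewidth $w$ has such a circuit of size $(c+\varepsilon)^w n^{O_\varepsilon(1)}$.*

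**Theorem 2.** *For pathwidth in place of treewidth, Theorem 1(1) holds with $c=3$ for minimal transversals and $c=6$ for minimal dominating sets. Every instance of pathwidth $w\ge1$ has a circuit of size $O(w^2c^wn)$.*

**Corollary 3.** *These bounds also hold for $(\max,+)$-circuits that compute the maximum weight of a solution for all real vertex weights. They hold for DNNFs too, with an extra factor $n$ in the upper bounds.*

Consider any preprocessing phase whose output converts to a circuit with overhead polynomial in $n$. By Theorem 1, it cannot replace the factor $8^{2w}$ of [11] by $8^w$. Since path decompositions are disjoint-branch, Theorem 2 shows that its base cannot drop below $6$ even in terms of the width of a disjoint-branch decomposition.

**Relation to earlier bounds.** Bazgan et al. [3] find a largest minimal dominating set with base $10$ for treewidth and $7$ for pathwidth. Dublois, Lampis and Paschos [6] lower the latter to $6$, so the upper bound $6$ in Theorem 2 is essentially theirs. Their matching lower bound applies to all algorithms but assumes SETH, which recently reported SAT algorithms call into question (see [14]). Theorems 1 and 2 need no hypothesis, and they show that for circuits treewidth has a strictly larger base than pathwidth. Fast join operations based on subtraction [18] lie outside the model.

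Amarilli et al. [2] prove DNNF lower bounds of the form $2^{\Omega(w)}$ for monotone CNFs of bounded arity and degree, without determining the base. The closest unconditional result is the tight $\Omega(2^w)$ bound of Kluk and Nederlof [12] for independent sets at pathwidth $w$. From them we borrow the idea of recording every pair of rows of a long grid. Such grids go back to [15].

Reading a derivation as a tree decomposition is also an established method [4, 13, 19]. So are taking faces of a circuit [9] and rounding fractional covers [10, 16]. To our knowledge, the bases $9/2$ and $17/2$ and the anchoring argument are new.

**Organization.** Section 2 defines circuits, and Section 3 puts the two problems in a common form. Section 4 proves the lower bounds. Section 5 describes the circuits used in the upper bounds, and Section 6 analyzes their size. We conclude in Section 7. The proofs for Sections 2 and 3 are in the Appendix.

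## 2 Preliminaries and Notation

We write $N[v]$ for the closed neighborhood of $v$, and use tree and path decompositions in their standard sense. When a set $D$ is understood, $[v]$ is $1$ if $v\in D$ and $0$ otherwise. Logarithms are binary.

**Definition 4 (Circuit).** A *circuit* over a finite set $V$ is a directed acyclic graph whose gates compute families of subsets of $V$. An input gate computes $\emptyset$, $\{\emptyset\}$, or $\{\{v\}\}$ for some $v\in V$. Every other gate has two inputs $\mathcal A,\mathcal B$ and computes either $\mathcal A\cup\mathcal B$ or
$$\mathcal A\times\mathcal B=\{A\cup B: A\in\mathcal A,\ B\in\mathcal B\}.$$
A product requires every member of $\mathcal A$ to be disjoint from every member of $\mathcal B$. One gate is the output. The *size* is the number of gates.

A *DNNF* [5] is a Boolean circuit with binary AND and OR gates over literals and constants, in which the two inputs of each AND gate share no variable. A *$(\max,+)$-circuit* has binary $\max$ and $+$ gates over variables and the constant $0$. The next standard fact derives Corollary 3 from Theorems 1 and 2.

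**Proposition 5.** *Let $\mathcal F\subseteq 2^V$ be a nonempty antichain. A DNNF of size $s$ whose models are the members of $\mathcal F$ yields a circuit of size at most $s$ for $\mathcal F$. So does a $(\max,+)$-circuit of size $s$ that computes $\max_{D\in\mathcal F}\sum_{v\in D}x_v$ on $\mathbb R^V$. Conversely, a circuit of size $s$ yields such a DNNF of size $O(s|V|)$ and such a $(\max,+)$-circuit of size at most $s$.*

A *projection* of $\mathcal F$ is a family $\{D\cap U:D\in\mathcal F\}$. A *face* of $\mathcal F$ is a family $\{D\in\mathcal F:f(D)=0\}$, where $f$ is an affine function of the values $[v]$ that is nonnegative on $\mathcal F$. A *minor* is the result of a sequence of projections and faces.

**Lemma 6.** *If $\mathcal F$ has a circuit of size $s$, then every minor of $\mathcal F$ has one of size at most $s$.*

## 3 From Transversals and Dominating Sets to Colored Graphs

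**Definition 7 (Colored graph).** In a *colored graph* $G$, every vertex is red, blue, or both. The graph is *pure* if no vertex has both colors. A *solution* is an inclusion-minimal set $D$ of red vertices that meets $N[b]$ for every blue vertex $b$. We denote the family of solutions by $\mathcal S(G)$.

A blue vertex $b$ is *private* for $v$ if $N[b]\cap D=\{v\}$, where $b=v$ is allowed. A red set that dominates the blue vertices is a solution exactly when each of its members has a private vertex.

Minimal transversals are the solutions of the incidence graph, with vertices red and hyperedges blue. Minimal dominating sets are the solutions when all vertices have both colors. Upper bounds for colored graphs therefore apply to both problems. The next lemma transfers lower bounds.

**Lemma 8.** *Let $G$ be a colored graph with $n$ vertices, treewidth (pathwidth) $w$, and at least one solution.*

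1. *If $G$ is pure, then $\mathcal S(G)$ is the family of minimal transversals of a hypergraph whose incidence graph is a subgraph of $G$.*
2. *In any case, $\mathcal S(G)$ is a minor of the family of minimal dominating sets of a graph with at most $3n$ vertices and treewidth (pathwidth) at most $w+2$.*

A *test* is a Boolean condition on the values $[v]$ of at most nine red vertices. Tests can be imposed without giving any old vertex a new private vertex.

**Lemma 9.** *Let $G$ be a colored graph with $m$ tests. Suppose it has a tree (path) decomposition of width $w$ in which the vertices of each test share a bag. One can add $O(m)$ single-colored vertices to obtain a colored graph $G'$ of treewidth (pathwidth) at most $w+6$, such that the solutions of $G$ passing all tests form a minor of $\mathcal S(G')$.*

## 4 The Lower Bounds

We treat both problems at once. The construction has special vertices called *junctions*. They are only blue in the *transversal case*, and have both colors in the *domination case*. Every other vertex has one color.

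### 4.1 Junctions and Ports

We make a red vertex $f$ *free* by attaching a path $f-b_f-f'$, with $b_f$ blue and $f'$ red. Every solution contains exactly one of $f,f'$, and $b_f$ is private for it. Thus a free vertex never needs another private vertex.

A *port* at a junction $v$ consists of:

- a red vertex $e$ adjacent only to $v$;
- a free vertex $f$ adjacent to $v$;
- a blue vertex $b$ adjacent to $v$ and to a further free vertex $s$.

A test restricts each port to the following *states*.

| State | $[v]$ | $[e]$ | $[f]$ | $[s]$ | Charge |
|---|---|---|---|---|---|
| $\mathsf 0$ | 0 | 0 | 0 | 1 | $+1$ |
| $\mathsf 1$ | 0 | 1 | 0 | 1 | $-1$ |
| $\mathsf 2$ | 0 | 0 | 1 | 1 | $0$ |
| $\mathsf P$ | 1 | 0 | 0 | 0 | $+1$ |
| $\mathsf N$ | 1 | 0 | 1 | 1 | $-1$ |
| $\mathsf I$ | 1 | 0 | 0 | 1 | $0$ |

The *charge* is the affine function $2-[v]-2[e]-[f]-[s]$. Let $\Sigma=\{\mathsf 0,\mathsf 1,\mathsf 2\}$ in the transversal case, where $[v]=0$ always. In the domination case, let $\Sigma$ contain all six states.

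**Lemma 10.** *A tuple of states in $\Sigma$ for the ports of a junction arises from a solution of that component exactly in the following cases:*

1. *one state is $\mathsf 1$ and all others are $\mathsf 0$;*
2. *all states lie in $\{\mathsf 0,\mathsf 2\}$ and at least one is $\mathsf 2$;*
3. *all states lie in $\{\mathsf P,\mathsf N,\mathsf I\}$, and either some state is $\mathsf P$ or all are $\mathsf I$.*

*Proof.* The ports must agree on $[v]$, and $b$ is dominated in every state. If $[v]=0$, some $e$ or $f$ must dominate $v$. A chosen $e$ can have only $v$ as a private vertex, so it must be the only chosen neighbor of $v$. This gives (1) and (2). If $[v]=1$, the only requirement is that $v$ have a private vertex. That vertex is either the $b$ of a port in state $\mathsf P$, or $v$ itself when no port is in state $\mathsf N$. This gives (3). ∎

At a junction with two ports, the possible unordered pairs are
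$$\mathsf{01},\ \mathsf{22},\ \mathsf{PN},\ \mathsf{II}\qquad\text{and}\qquad \mathsf{02},\ \mathsf{PI},\ \mathsf{PP}.$$
The first four have total charge zero, and the others have positive total charge. Requiring total charge zero is therefore a face. On this face the two states are $x$ and $x^*$, where $*$ exchanges $\mathsf 0$ with $\mathsf 1$, exchanges $\mathsf P$ with $\mathsf N$, and fixes $\mathsf 2$ and $\mathsf I$.

Let $T\subseteq\Sigma^3$ be the set of possible triples at a junction with three ports. We write $T^k$ for the set of triples $(x^1,x^2,x^3)$ of words in $\Sigma^k$ with $(x^1_j,x^2_j,x^3_j)\in T$ for all $j$.

### 4.2 The Hard Instance

Let $k\ge3$. For $X\in\{1,2,3\}$ and $x\in\Sigma^k$, define the set of *markers*
$$Z_X(x)=\{z_{X,i,j,x_i,x_j}:1\le i<j\le k\}.$$
Put
$$\mathcal F_{\rm tree}=\{Z_1(x^1)\cup Z_2(x^2)\cup Z_3(x^3):(x^1,x^2,x^3)\in T^k\},\qquad \mathcal F_{\rm path}=\{Z_1(x):x\in\Sigma^k\}.$$

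**Lemma 11.** *There is a colored graph $G$ with $O(k^2)$ vertices and treewidth at most $k+O(1)$, pure in the transversal case, such that $\mathcal F_{\rm tree}$ is a minor of $\mathcal S(G)$. The same holds for $\mathcal F_{\rm path}$ with pathwidth at most $k+O(1)$.*

*Proof.* An *arm* has junctions $v_{i,j}$ for $1\le i,j\le k$. Its *cell* $(i,j)$ has a *left port* at $v_{i,j}$ and, if $i<k$, a *right port* at $v_{i+1,j}$. A test requires the right port to have state $x^*$ when the left port has state $x$.

For $i<j$ and $y,y'\in\Sigma$, arm $X$ also has a free vertex $z_{X,i,j,y,y'}$. A test requires it to be chosen exactly when the left ports of cells $(i,i)$ and $(i,j)$ have states $y$ and $y'$.

Take three arms and identify their junctions $v_{1,j}$ for each $j$. These $k$ junctions have three ports, and all others have two. Among the solutions that pass the tests, take the face where each two-port junction has total charge zero. On this face, all left ports in row $j$ of arm $X$ have the same state $x^X_j$. By Lemma 10, the triples of words that occur are exactly those in $T^k$. Projecting onto the markers gives $\mathcal F_{\rm tree}$.

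To bound the width, sweep an arm starting from the bag $\{v_{1,1},\dots,v_{1,k}\}$. Process column $i$ as follows, omitting the junctions $v_{i+1,j}$ when $i=k$.

1. Add cell $(i,i)$ and $v_{i+1,i}$.
2. For each $j\ne i$ in turn, add cell $(i,j)$ and $v_{i+1,j}$. If $j>i$, also add the markers of the pair $i,j$ with their attached paths. Then remove that cell, those markers and paths, and $v_{i,j}$.
3. Remove cell $(i,i)$ and $v_{i,i}$.

Every bag has $k+O(1)$ vertices, and every test lies in a bag. Glue the three path decompositions at their first bags and apply Lemma 9.

With two arms, the glued decomposition is a path. Every word occurs on the first arm, so projecting onto its markers gives $\mathcal F_{\rm path}$. ∎

### 4.3 From Circuits to Boxes

A *box* is a Cartesian product of three sets.

**Lemma 12.** *If $\mathcal F_{\rm tree}$ has a circuit of size $s$, then $T^k$ is a union of at most $s$ boxes $A_1\times A_2\times A_3$ with $A_X\subseteq\Sigma^k$. Every circuit for $\mathcal F_{\rm path}$ has size at least $|\Sigma|^k$.*

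*Proof.* A *slot* is a pair $(X,\{i,j\})$ with $i\ne j$. Every member of $\mathcal F_{\rm tree}$ has exactly one marker in each slot. The *star* $(X,j)$ consists of the slots of arm $X$ whose pair contains $j$. The marker in any slot of this star determines $x^X_j$.

Let $g$ be a product gate with nonempty input families $\mathcal F_1,\mathcal F_2$. Let $\mathcal F_3$ consist of all sets $S'$ such that, for every $S\in\mathcal F_1\times\mathcal F_2$, we have $S\cap S'=\emptyset$ and $S\cup S'\in\mathcal F_{\rm tree}$. Put
$$\mathcal R(g)=\mathcal F_1\times\mathcal F_2\times\mathcal F_3\subseteq\mathcal F_{\rm tree}.$$
Suppose $\mathcal R(g)$ is nonempty. Fixing members of two factors shows that all members of the third occupy the same slots. So $g$ partitions the slots into three *parts*. We use two facts.

- **(a)** If every star of arm $X$ meets part $i$, then on $\mathcal R(g)$ the word $x^X$ depends only on the member taken from $\mathcal F_i$.
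- **(b)** If every star of arm $X$ meets two parts, then $x^X$ is constant on $\mathcal R(g)$. Indeed, changing the member of one factor leaves some marker of each star in place.

Fix $Z\in\mathcal F_{\rm tree}$ and trace a derivation of $Z$ from the output, following one input at each union and both inputs at each product. Delete the branches that contribute the empty set, and suppress nodes with one child. The result is a binary tree whose leaves correspond to the slots. Each inner node is a product gate $g$ with $Z\in\mathcal R(g)$, since its subderivation can be replaced by any other derivation at $g$. Deleting the node splits the leaves into the parts of $g$.

For each star, take the smallest subtree containing its leaves. Two stars of one arm share a slot. By the Helly property of subtrees, all $k$ subtrees of arm $X$ have a common node $m_X$. A leaf lies in only two of them, so $m_X$ is an inner node.

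Let $m$ be the median of $m_1,m_2,m_3$, that is, the node lying on all three paths between them. If $m_X=m$, then (b) applies to arm $X$ at $m$. Otherwise, every star of $X$ has a leaf in the component that contains $m_X$ after deleting $m$, so (a) applies. These components differ for different arms because $m$ is the median.

Thus the nonconstant words on $\mathcal R(m)$ depend on different factors, and their triples form a box in $T^k$. This box depends only on the gate and contains the triple of $Z$. The first claim follows.

For $\mathcal F_{\rm path}$, the same argument with $m=m_1$ gives $\mathcal R(m)=\{Z\}$ by (b). Hence different members need different gates. ∎

**Lemma 13.** *Covering $T^k$ by boxes contained in it takes at least $(9/2)^k$ boxes in the transversal case, and at least $(17/2)^k$ in the domination case.*

*Proof.* Give mass $1$ to each of the three permutations of $(\mathsf1,\mathsf0,\mathsf0)$ and mass $1/2$ to each of the three permutations of $(\mathsf2,\mathsf2,\mathsf0)$. In the domination case, also give mass $1$ to $(\mathsf I,\mathsf I,\mathsf I)$ and to each of the three permutations of $(\mathsf P,\mathsf N,\mathsf N)$. The total mass is $9/2$ or $17/2$.

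Every box inside $T$ has mass at most $1$, by the following consequences of Lemma 10 and their symmetric versions.

- The box cannot mix states in $\{\mathsf0,\mathsf1,\mathsf2\}$ with states in $\{\mathsf P,\mathsf N,\mathsf I\}$.
- If it contains $(\mathsf1,\mathsf0,\mathsf0)$, its last two sides are $\{\mathsf0\}$. It then has no other triple of positive mass.
- If it contains $(\mathsf P,\mathsf N,\mathsf N)$, its first side is $\{\mathsf P\}$, with the same conclusion.
- It cannot contain all permutations of $(\mathsf2,\mathsf2,\mathsf0)$, since it would then contain $(\mathsf0,\mathsf0,\mathsf0)$.

Give $T^k$ the product mass. A box inside $T^k$ is contained in the product of its $k$ coordinate projections, each of which is a box inside $T$. So its mass is also at most $1$, while $T^k$ has mass $(9/2)^k$ or $(17/2)^k$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Apply Lemma 8 to the graphs of Lemma 11, with $k=w-O(1)$. By Lemma 6, a circuit for the resulting instance gives a circuit of no greater size for $\mathcal F_{\rm tree}$ or $\mathcal F_{\rm path}$. Now apply Lemmas 12 and 13. ∎

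## 5 Circuits from Local Certificates

Let $G$ be a colored graph of treewidth $w$. Isolated vertices are handled separately at linear cost, so assume that $G$ has none and has at least two edges.

We use a tree $\mathcal T$ whose inner nodes have degree three. Its leaves are the edges of $G$ and one extra leaf $r$, the root. Let $\mathcal T_v$ be the smallest subtree containing the edges incident to $v$. Its node closest to $r$ is the *top* of $v$. Put $Y_t=\{v:t\in\mathcal T_v\}$.

We can ensure $|Y_t|\le w+1$ for all $t$. Starting from a tree decomposition, attach each edge as a leaf to a bag containing it, and split nodes of high degree into copies. Keep only the paths between the new leaves, and suppress nodes of degree two. Finally, attach $r$ by subdividing a tree edge. Below, $k$ is an upper bound on $|Y_t|$.

A *branch* at an inner node $t$ is a component of $\mathcal T-t$. We name it by the neighbor of $t$ that it contains.

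### 5.1 Modes and Certificates

A *direction* of $v$ at $t\in\mathcal T_v$ is a neighbor of $t$ in $\mathcal T_v$, or $t$ itself if $t$ is a leaf of $\mathcal T$. The possible *modes* of $v$ at $t$ are listed below. A mode with subscript $d$ *points* in direction $d$.

| Mode | Available if $v$ is | Intended meaning |
|---|---|---|
| $\mathsf x_d$ | blue | not selected, dominated from direction $d$ only |
| $\mathsf h_d$ | blue | not selected, dominated at least from direction $d$ |
| $\mathsf p_d$ | red | selected, with a private neighbor in direction $d$ |
| $\mathsf i$ | red and blue | selected, and private for itself |
| $\mathsf o$ | not blue | not selected |

The letters $\mathsf x$ and $\mathsf h$ form one *kind*. Each other letter is a kind of its own.

**Definition 14 (Certificate).** A *certificate* gives each vertex $v$ a mode at every node of $\mathcal T_v$. For every ordered pair $t,t'$ of adjacent nodes in $\mathcal T_v$:

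- **(C1)** The two modes have the same kind.
- **(C2)** They do not point at each other.
- **(C3)** If the mode at $t$ is $\mathsf x_d$ with $d\ne t'$, then the mode at $t'$ is $\mathsf x_t$.

Call a vertex *selected* if its kind is $\mathsf p$ or $\mathsf i$. At every leaf $t=uv$, for both orders of $u,v$:

- **(C4)** If $v$ has mode $\mathsf x_t$ or $\mathsf h_t$, then $u$ is selected. If $v$ has mode $\mathsf i$, or $\mathsf x_d$ with $d\ne t$, then $u$ is not selected.
- **(C5)** If $v$ has mode $\mathsf p_t$, then $u$ has mode $\mathsf x_t$.

**Lemma 15.** *The selected vertices of a certificate form a solution.*

*Proof.* By (C2), following the pointers of a vertex never reverses a step, so it ends at a leaf that points to itself. Hence (C4) shows that every unselected blue vertex is dominated. It also shows that a vertex of kind $\mathsf i$ is private for itself.

If $v$ has kind $\mathsf p$, its pointers lead to a leaf $t=uv$ where $u$ has mode $\mathsf x_t$, by (C5). Apply (C3) outward from $t$. At every other node of $\mathcal T_u$, the mode of $u$ is an $\mathsf x$ pointing toward $t$. By (C4), no other neighbor of $u$ is selected. Thus $u$ is private for $v$. ∎

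**Lemma 16.** *For each inner node $t$, let $L_t$ be a list of mode vectors on $Y_t$. The selected sets of the certificates that use only listed vectors have a circuit of size*
$$O\Big(k\sum_t\big(|L_t|+\lambda^k\big)\Big),$$
*where $\lambda=4$ if $G$ is pure and $\lambda=7$ otherwise.*

*Proof.* At each leaf other than $r$, list all vectors satisfying (C4) and (C5). For $\mu\in L_t$, consider the partial certificates on the subtree of $t$ that use listed vectors and have $\mu$ at $t$. For each, record the selected vertices whose top lies in that subtree. Let $F(t,\mu)$ be the resulting family.

Then $F(t,\mu)$ is the product of the singletons of the selected vertices with top $t$, and of one family for each child $t'$. That family is the union of $F(t',\mu')$ over the $\mu'\in L_{t'}$ that satisfy (C1)–(C3) with $\mu$. The products are disjoint because each vertex has one top.

Conditions (C1)–(C3) are checked separately for each vertex of $Y_t\cap Y_{t'}$. They depend only on the *view* of each mode, meaning its letter and whether it points across $tt'$. A vertex has at most $\lambda$ views.

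First form the unions of the child's families, grouped by their vectors of views. Then, as in Yates's algorithm, replace the child's view by the parent's view one coordinate at a time, taking the union over the compatible values. There are at most $k$ rounds, each using $O(\lambda^k)$ gates. The output is the union of the families at the child of $r$. ∎

It remains to find short lists that allow a certificate for every solution.

### 5.2 Anchors

Fix a solution $D$. A *client* is a blue vertex outside $D$. The *hits* of a client $v$ are the leaves $uv$ with $u\in D$. Every client has at least one hit.

**Example 17.** Suppose a client has two hits, and $t,t'$ are adjacent inner nodes on the path between them. Each node could truthfully point toward either hit. But if they point at each other, nothing verifies that a hit exists. So the two nodes cannot both choose freely.

**Definition 18 (Admissible modes).** Give each client an *anchor*, which is an inner node or $r$. The *admissible* modes for $D$ and these anchors are as follows.

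- For $v\in D$ with a private vertex $u\ne v$, fix one such $u$. The mode of $v$ is the $\mathsf p$ pointing toward the leaf $uv$, and to itself at that leaf. Other vertices of $D$ have mode $\mathsf i$.
- A vertex outside $D$ that is not blue has mode $\mathsf o$.
- At a leaf $t$ that is one of its hits, a client has mode $\mathsf x_t$ if this is its only hit, and $\mathsf h_t$ otherwise. At its other leaves, it has the $\mathsf x$ pointing to the neighboring node.
- At an inner node, a client whose hits all lie in one branch $d$ has mode $\mathsf x_d$. Otherwise, $\mathsf h_d$ is admissible for every branch $d$ that contains a hit and does not contain the anchor.

**Lemma 19.** *Every choice of admissible modes is a certificate with selected set $D$.*

*Proof.* Conditions (C1), (C4) and (C5) hold by construction, as does (C2) for kind $\mathsf p$.

For (C3), an admissible $\mathsf x_d$ at $t$ with $d\ne t'$ puts all hits on $t$'s side of $tt'$. This forces $\mathsf x_t$ at $t'$.

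Finally, suppose a client's modes at $t$ and $t'$ point at each other. Both sides of $tt'$ then contain hits, so both nodes are inner and use $\mathsf h$. But one side contains the anchor, and an $\mathsf h$ pointing into that side is not admissible. ∎

Anchoring every client at $r$ eliminates the $\mathsf h$ that points to the parent. This leaves at most five modes per vertex if $G$ is pure, and nine otherwise. As $G$ has at most $wn$ edges, Lemmas 15, 16 and 19 already give circuits of size $O(w^25^wn)$ and $O(w^29^wn)$.

*Proof of the upper bound in Theorem 2.* Order the edges along a path decomposition. Let $\mathcal T$ be the caterpillar with leaves in this order and $r$ at one end, and anchor all clients at $r$.

Every inner node has a leaf child, so at most two vertices have three directions there. A vertex with two directions needs only two modes $\mathsf x$, one mode $\mathsf h$ pointing to a fixed child, two modes $\mathsf p$, and $\mathsf i$ or $\mathsf o$, as its colors allow. This is three modes for a single-colored vertex and six for a two-colored one. So lists of size $O(c^w)$ suffice.

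In Lemma 16, keep only the views of the listed modes. All but four coordinates then have at most $c$ values in each round, so each round uses $O(c^w)$ gates. ∎

## 6 Choice of Anchors and Analysis of the Circuit Size

### 6.1 Balancing the Joins

A *weighting* at an inner node $t$ assigns nonnegative weights to the six symbols $\mathsf x_d,\mathsf h_d$, where $d$ ranges over the three branches. The *score* of a client is the logarithm of the total weight of its admissible modes. We will sample modes according to these weights, so we want small total weight and a nonnegative average score.

Write weightings as $(\mathsf x_1,\mathsf x_2,\mathsf x_3;\mathsf h_1,\mathsf h_2,\mathsf h_3)$. We use only the following, under any numbering of the branches. When the anchor lies in branch $3$, we allow:

- **(W1)** $(1,1,1;1,1,0)$, with any one of the first three entries lowered to $\frac12$;
- **(W2)** $(\frac34,\frac34,\frac32;\frac34,\frac34,0)$;
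- **(W3)** $(\frac12,\frac12,\frac32;1,1,0)$.

When the anchor is $t$ itself, we allow one weighting for each set $J$ of branches:

| $J$ | Weighting | Total |
|---|---|---|
| $\emptyset$ | $(1,1,1;\frac12,\frac12,\frac12)$ | $9/2$ |
| $\{1\}$ | $\frac23\,(2,1,1;\frac32,\frac12,\frac12)$ | $13/3$ |
| $\{1,2\}$ | $\frac49\,(2,2,1;2,2,0)$ | $4$ |
| $\{1,2,3\}$ | $\frac8{27}\,(2,2,2;\frac83,\frac83,\frac83)$ | $112/27$ |

All these weightings have total at most $9/2$, and all scores lie in $[-2,2]$.

Put $\kappa=\log(3/2)$, so that $1/2<\kappa<1$. Let $\sigma$ be the set of branches that contain hits of a client anchored at $t$. Checking the seven nonempty sets $\sigma$ shows that the weighting for $J$ gives
$$\text{score}\ \ge\ |\sigma\cap J|-\kappa|J|. \tag{1}$$

A score depends only on the node, the anchor, the weighting and the set of hits. We can therefore define it at every inner node for any nonempty set $H$ of leaves.

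**Lemma 20.** *Let $H$ be a random nonempty set of leaves. For inner nodes $t,a$, let $g(t,a)$ be the largest expected score at $t$ over the weightings allowed for anchor $a$. For every nonempty set $S$ of inner nodes, there is a probability distribution $\pi$ on $S$ with*
$$\sum_{a\in S}\pi_a\,g(t,a)\ge0\qquad\text{for all }t\in S.$$

*Proof.* We first show that the surplus at the anchor pays for all deficits elsewhere:
$$g(a,a)\ \ge\ \sum_{t\ne a}\max\{0,-g(t,a)\}. \tag{2}$$
For this argument only, root $\mathcal T$ at $a$. For a node $t\ne a$, let $p_t$ be the probability that $H$ meets the subtree of $t$, and let $\ell_t$ be the probability that $H$ is contained in it. Let $\Delta_t$ be the sum of $\max\{0,-g(s,a)\}$ over the inner nodes $s$ of that subtree. We claim that
$$\Delta_t>0\quad\Longrightarrow\quad \Delta_t\le p_t-\kappa\ \text{ and }\ \Delta_t\le\ell_t-\kappa(1-p_t). \tag{3}$$
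This is vacuous at leaves. Let $t$ be an inner node with children $1,2$ that satisfy (3). The anchor lies in its third branch.

*Case 1: $\Delta_1=\Delta_2=0$.* Weighting (W2) gives
$$g(t,a)\ge p_t(\kappa-1)+(1-p_t)\kappa=\kappa-p_t.$$
Weighting (W3) gives $g(t,a)\ge-\ell_t+\kappa(1-p_t)$. These are the two required bounds.

*Case 2: exactly one is positive, say $\Delta_1$.* Use (W1) with $\mathsf x_2$ lowered. Then $g(t,a)\ge-\ell_2$, so $\Delta_t\le\Delta_1+\ell_2$. Since $p_t\ge p_1+\ell_2$ and $\ell_t\ge\ell_1+\ell_2$, both bounds follow from those for child $1$.

*Case 3: both are positive.* Then $p_1,p_2>\kappa>1/2$. Use (W1) with $\mathsf x_3$ lowered. The score is the number of child subtrees met by $H$, minus one. Hence $g(t,a)\ge p_1+p_2-1>0$, and $\Delta_t=\Delta_1+\Delta_2$. We have $1-p_1\ge\ell_2+(1-p_t)$, and symmetrically for $p_2$. Adding the second bounds for the two children gives
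$$\Delta_t\le(1-\kappa)(\ell_1+\ell_2)-2\kappa(1-p_t)\le(1-\kappa)\ell_t-\kappa(1-p_t).$$
Because $0\le\ell_t\le p_t$, this implies both bounds in (3).

Now let $J$ consist of the children $d$ of $a$ with $\Delta_d>0$. By (1) and (3),
$$g(a,a)\ge\sum_{d\in J}(p_d-\kappa)\ge\sum_{d\in J}\Delta_d,$$
which is (2).

Finally, let $\gamma$ be any distribution on $S$, and let $a$ maximize $\gamma_a$. By (2), $\sum_{t\in S}\gamma_t\,g(t,a)\ge0$. The minimax theorem now gives $\pi$. ∎

### 6.2 Anchors with Short Descriptions

Lemma 20 balances one group of clients. We must now form the groups, and the list at each node must allow for every grouping that could occur there. We show that polynomially many suffice.

Fix an integer $q\ge2$, and let $k$ be the least multiple of $q$ with $k\ge w+1$. With $\mathcal T$ rooted at $r$ again, order the vertices by increasing depth of their tops, breaking ties arbitrarily. Cut each $Y_t$ into at most $q$ consecutive *blocks* of at most $k/q$ vertices. The blocks do not depend on $D$.

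A block at an inner node $t$ is *critical* if, for each child of $t$, at least $k/q^2$ clients in the block have all their hits in that child's subtree. Let $W_t$ be the union of the critical blocks at $t$ except the first one. Only vertices of $W_t$ may be anchored at $t$.

**Lemma 21.** *For every node $u$, fewer than $q^2$ inner nodes $t$ in the subtree of $u$ satisfy $W_t\cap Y_u\ne\emptyset$. In particular, every vertex lies in fewer than $q^2$ of the sets $W_t$.*

*Proof.* Mark these nodes, and suppose there are $m\ge1$ of them. Let $t$ be marked. The vertices of its first critical block precede a vertex of $Y_u$, so their tops are at or above $u$. That block is therefore contained in $Y_u$. Hence each child subtree of $t$ contains all hits of at least $k/q^2$ clients in $Y_u$.

Of the $2m$ child subtrees of marked nodes, at most $m-1$ contain a marked node. To see this, map each such subtree to a highest marked node in it. The map is injective and misses every marked node that has no marked proper ancestor.

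The remaining child subtrees, at least $m+1$ of them, are pairwise disjoint. They account for disjoint sets of clients, so $(m+1)k/q^2\le k$. For the last statement, take $u$ to be the top of the vertex. ∎

A *profile* at $t$ assigns one of the weightings of Section 6.1 to each vertex of $Y_t$.

**Lemma 22.** *Each inner node $t$ has a set of $n^{O_q(1)}$ profiles with the following property. For every solution $D$, one can choose anchors, and at every $t$ a profile from its set that is allowed for these anchors, so that the scores of the clients in $Y_t$ sum to at least*
$$-3k/q-O_q(\sqrt k).$$

*Proof.* Identify the vertices with distinct residues modulo a prime $Q\in[n,2n]$. A *basic set* is a block at any node, or a set $\{v:(\alpha v+\beta)\bmod Q\in I\}$ for residues $\alpha,\beta$ and an interval $I$. A set is *simple* if it is a Boolean combination of $O_q(1)$ basic sets. There are $n^{O_q(1)}$ simple sets, and they do not depend on $D$. It suffices to construct profiles in which each weighting is used on a simple set. For convenience, we give anchors and weightings to all vertices, including those that are not clients.

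*Step 1: forming classes.* Distinct nodes $t,t'$ *conflict* if $W_t\cap W_{t'}\ne\emptyset$. The conflict is *light* if the intersection has at most $k/q^3$ vertices, and *heavy* otherwise. By Lemma 21, $\sum_{t'}|W_t\cap W_{t'}|<q^2k$. So each node has fewer than $q^5$ heavy conflicts.

When $W_t\neq\emptyset$, let $u(t)$ be the top of the first vertex of $W_t$. A node $t'$ conflicting with $t$ is *senior* to $t$ if $u(t')$ is no deeper than $u(t)$. In this case, both $u(t)$ and $u(t')$ are at or above the top of any vertex in $W_t\cap W_{t'}$. Thus $u(t)$ lies on the path from $t'$ up to $u(t')$, and the first vertex of $W_{t'}$ belongs to $Y_{u(t)}$. By Lemma 21, $t$ has fewer than $q^2$ seniors.

Obtain $W'_t$ from $W_t$ by removing $W_{t'}$ for each senior $t'$ in light conflict with $t$. Then $W'_t$ is simple and
$$|W_t\setminus W'_t|\le k/q.$$
In every conflict at least one node is senior to the other. So $W'_t$ and $W'_{t'}$ can intersect only if their conflict is heavy.

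Partition $\bigcup_tW'_t$ into *classes* according to the set $S(v)=\{t:v\in W'_t\}$. Within $W'_t$, the class of $v$ is determined by its membership in the fewer than $q^5$ sets $W'_{t'}$ with $t'$ in heavy conflict with $t$. Hence each class is simple, and each $W'_t$ is a union of $O_q(1)$ classes.

*Step 2: anchoring a class.* Vertices in no class are anchored at $r$. Let $K$ be a class with common set $S$, and note that $|S|<q^2$. If $K$ has no clients, give all of it the same anchor in $S$ and, at each $t\in S$, the same allowed weighting.

Otherwise, apply Lemma 20 to the hits of a uniformly random client in $K$, obtaining $\pi$. Partition $\{0,\dots,Q-1\}$ into intervals $I_a$, for $a\in S$, whose lengths are within $1$ of $\pi_aQ$. Choose residues $\alpha,\beta$ uniformly and independently. Anchor $v\in K$ at the node $a$ with $(\alpha v+\beta)\bmod Q\in I_a$. At each $t\in S$, give $v$ a fixed weighting that attains $g(t,a)$.

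The anchors are pairwise independent. At any $t\in S$, the total score of the clients in $K$ has variance at most $4k$. Its expectation would be nonnegative under $\pi$, and rounding changes it by at most $2|S||K|/Q\le2q^2$. By Chebyshev's inequality, the total falls below $-2q^2-2q\sqrt k$ with probability at most $1/q^2$. Since $|S|<q^2$, some pair $\alpha,\beta$ avoids this at every $t\in S$. Fix that pair.

Summing over classes, the clients in $W'_t$ have total score at least $-O_q(\sqrt k)$ at $t$. On $W'_t$, each weighting is used on a simple set. The set of vertices anchored at any given inner node is also simple.

*Step 3: the other vertices.* A vertex $v\in Y_t\setminus W'_t$ is not anchored at $t$. Give it weighting (W1) for the branch containing its anchor, with $\mathsf x_d$ lowered for a child $d$ that depends only on the block of $v$. For a noncritical block, choose $d$ so that fewer than $k/q^2$ of its clients have all their hits in branch $d$. For a critical block, choose either child.

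Such a client scores $-1$ if all its hits lie in branch $d$, and at least $0$ otherwise. There are at most $k/q$ negative scores in the noncritical blocks, at most $k/q$ in the first critical block, and at most $k/q$ in $W_t\setminus W'_t$. This proves the score bound.

The anchor of $v$ lies in the parent branch unless it is a proper descendant $a$ of $t$. In that case $v\in W_a\cap Y_t$, so Lemma 21 leaves fewer than $q^2$ possibilities for $a$. Each anchors a simple set. Hence each weighting is used on a simple subset of $Y_t\setminus W'_t$ as well. ∎

### 6.3 The Lists (Proof of Theorem 1(2))

Let $c=9/2$ if $G$ is pure, and $c=17/2$ otherwise. Fix an inner node $t$ and one of its profiles from Lemma 22. Give weight $1$ to every mode $\mathsf p_d$, $\mathsf i$ and $\mathsf o$. The available modes of a vertex then have total weight at most

- $9/2$ if it is only blue,
- $3+1=4$ if it is only red,
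- $9/2+3+1=17/2$ if it has both colors.

Sample a mode independently for each vertex of $Y_t$, giving each mode probability at least its weight divided by $c$.

Suppose a solution $D$, with the anchors of Lemma 22, uses this profile at $t$. The sampled vector is admissible for $D$ with probability at least $\theta c^{-k}$, where
$$\theta=2^{-3k/q-O_q(\sqrt k)}.$$
The admissible vectors form a product of sets of modes, and a vertex has at most ten modes. So at most $2^{10k}$ such products occur as $D$ varies. If we take $\lceil10k\,c^k/\theta\rceil$ independent samples, the probability of missing one of them is at most $2^{10k}e^{-10k}<1$. Fix samples that miss none.

Let $L_t$ be the union of these samples over all profiles at $t$. Every solution now has an admissible vector in every list, and by Lemma 19 these vectors extend to a certificate. By Lemmas 15 and 16, $\mathcal S(G)$ has a circuit of size
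$$c^k\,2^{3k/q+O_q(\sqrt k)}\,n^{O_q(1)}.$$
Choose $q$ with $c\,2^{3/q}<c+\varepsilon$. Since $k\le w+q$, the size is $(c+\varepsilon)^wn^{O_\varepsilon(1)}$. ∎

## 7 Conclusion

For union–product circuits, the optimal treewidth bases are $9/2$ for minimal hitting sets and $17/2$ for minimal dominating sets. For pathwidth they are $3$ and $6$. In this model, join nodes carry an unavoidable exponential cost, though a much smaller one than doubling the exponent.

Two questions remain. First, our circuits may derive a solution several times, so they do not by themselves give the linear delay of [11]. The lower bounds apply to deterministic DNNFs, but we do not know whether they are tight there. Second, the degree of the polynomial in Theorem 1(2) depends on $\varepsilon$. For circuits of size linear in $n$, our results place the optimal bases in $[9/2,5]$ and $[17/2,9]$.

## APPENDIX

## A Proofs from Section 2

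These arguments are standard; see [7, 8, 9].

*Proof of Proposition 5.* In a DNNF, read OR as union and AND as product. Replace a positive literal $v$ by $\{\{v\}\}$, a negative literal or the constant true by $\{\emptyset\}$, and false by $\emptyset$. Each derivation in the DNNF gives a consistent conjunction of literals, all of whose completions are models. Since $\mathcal F$ is an antichain, the conjunction fixes every variable. Its positive literals thus form a member of $\mathcal F$, and every member arises in this way.

In a $(\max,+)$-circuit, delete the gates that do not reach the output. Read each variable as its unit vector, $0$ as the zero vector, $\max$ as union, and $+$ as Minkowski sum. The output is a set of nonnegative integer vectors that has the same maximum as $\mathcal F$ in every direction, and hence the same convex hull. The only integer points of that hull are the indicator vectors of members of $\mathcal F$, and all of them are extreme. So the output is exactly $\mathcal F$. Every product is disjoint, since an overlap would produce an entry of at least $2$ at the output.

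Conversely, given a circuit, first eliminate the gates that compute the empty family. Reading unions as $\max$ and products as $+$ gives the $(\max,+)$-circuit. For the DNNF, read unions as OR and products as AND. Conjoin each input of a union with the negations of the variables that occur only in the other input, and conjoin the output with the negations of all unused variables. ∎

*Proof of Lemma 6.* To project onto $U$, replace each input $\{\{v\}\}$ with $v\notin U$ by $\{\emptyset\}$.

An empty face needs one gate. For a nonempty face, eliminate the gates that compute the empty family, and let $f_0$ be the linear part of $f$. At each union gate, keep only the inputs that attain the minimum of $f_0$ on that gate's family. Since $f_0$ is additive on disjoint unions, induction shows that each gate now computes exactly the minimizers of $f_0$ in its original family. At the output, these form the face. ∎

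## B Proofs from Section 3

*Proof of Lemma 8.* For (1), take the red vertices as the vertices of the hypergraph, and the distinct red neighborhoods of the blue vertices as its hyperedges. These are nonempty because $G$ has a solution.

For (2), attach a path $v-y_v-y'_v$ to each vertex $v$ that is not blue, and forget the colors. The width grows by at most two. Take the face where every $y_v$ is chosen, no $y'_v$ is chosen, and no old vertex that was not red is chosen.

Each $y_v$ has the private vertex $y'_v$. The vertices $y_v$ dominate exactly the new vertices and the old vertices that were not blue, so none of those can be private for an old vertex. The remaining conditions on the old chosen vertices are precisely those of Definition 7. Projecting onto the old vertices gives $\mathcal S(G)$. ∎

*Proof of Lemma 9.* Write each test as a conjunction of $O(1)$ clauses. For each occurrence of a vertex $v$ in a clause, add fresh red vertices $v^+,v^-,v^\circ$ and two blue vertices, with neighborhoods
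$$\{v^+,v^-\}\qquad\text{and}\qquad\{v,v^+,v^\circ\}.$$
For each clause, add a blue vertex adjacent to $v^+$ for each positive occurrence and to $v^-$ for each negative occurrence.

In the decomposition, insert consecutive copies of a bag containing the test. Each copy receives the clause vertex and the five vertices of one occurrence. The width grows by at most six.

Now take three faces for each occurrence, in the following order.

1. Every solution satisfies $[v^+]+[v^-]\ge1$. Require equality.
2. The vertex $v^\circ$ has only one possible private vertex, so choosing it excludes both $v$ and $v^+$. In particular, $[v^+]+[v^\circ]\le1$. Require equality.
3. It follows that $[v]\le1-[v^\circ]=[v^+]$. Require equality.

On the resulting face, $[v^+]=[v]$ and $[v^-]=[v^\circ]=1-[v]$. Domination of the clause vertices therefore says that all tests are passed. No new blue vertex is private for an old vertex $v$, since $v^+$ is chosen whenever $v$ is. No old blue vertex has a new red neighbor. Hence the old chosen vertices form a solution of $G$ that passes the tests.

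Conversely, extend such a solution by these equations. All new blue vertices are dominated, and the old vertices keep their private vertices. A chosen $v^+$ or $v^-$ has the first blue vertex of its occurrence as a private vertex, and a chosen $v^\circ$ has the second. So the extension is a solution of $G'$ on the face. Projecting onto the old vertices completes the proof. ∎
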